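# Cramér-Type Tail Asymptotics and the Critical Dimension Exponent for Sample Quantiles of Polynomially φ-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sample quantiles of $L$ sequences of length $n$. Each sequence has a fixed marginal law and φ-mixing coefficients $O(m^{-\beta})$, where $\beta>0$; stationarity is not required. Under smoothness and variance nondegeneracy conditions that are uniform over the coordinates, we prove that the logarithm of the ratio between the standardized tail and the normal tail at $t$ is $O((1+t)^{2+\gamma}n^{-\gamma/2})$. This holds for $t$ up to a small multiple of $\sqrt n$ and every $0<\gamma<\gamma_\beta=\min\{2\beta,(1+2\beta)/(2+2\beta)\}$. Examples for the median show that $\gamma_\beta$ cannot be increased. Hence simultaneous normal critical values are valid for $\log L=O(n^\kappa)$ if $\kappa<\gamma_\beta/(2+\gamma_\beta)$, and can fail above this exponent. For uniformly bounded sums of mixing coefficients the critical exponent is $3/11$.

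**Keywords:** sample quantiles; φ-mixing sequence; Cramér-type moderate deviations; high dimension

## 1. Introduction

Let $\mathbf X_k=(X_{1k},\dots,X_{Lk})$, $1\le k\le n$, be observations whose dimension $L$ may be far larger than $n$. One may think of the returns of $L$ assets, whose values-at-risk are to be estimated together. Sample quantiles suit this task because they need no moments. A statement about all coordinates at once involves tail probabilities of order $1/L$, so these probabilities must be known with small *relative* error.

Peng and Han [1] studied this setting for φ-mixing coordinates with $\sum_m\varphi_j(m)\le\varphi$. For smooth marginals they bounded the probability that a sample $q$-quantile has an error above $\delta/f$, where $f$ is the density at the quantile and $\delta$ is small, by
$$2(1+o(1))\exp\{-n\delta^2(1+o(1))/b_q\},\qquad b_q=2(1+4\varphi)q(1-q).$$
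They passed to the vector by a union bound. For discrete marginals they obtained an exponent of order $\sqrt{n\log L}$.

More is known about sums. Rio [2] gives a Hoeffding-type inequality under summable coefficients. Gao [3] proved a moderate deviation principle under that condition, and Dedecker et al. [4] weakened it to $\sum_m m^{-1/2}\varphi(m)<\infty$ for bounded stationary sequences. These results do not give a relative error. Fan [5] obtained one for bounded stationary sequences whose one- and two-dimensional φ-coefficients are $O(m^{-\beta})$ with $\beta>1$; his widest range is $t=o(n^{1/14}/\sqrt{\log n})$. Jirak [6] recently reached the classical range $n^{1/6}$ under a different hypothesis, namely coupling conditions for functions of independent innovations. For sample quantiles, Fan [7] proved Cramér-type results for independent data. Yang et al. [8] obtained the Berry–Esseen rate $n^{-1/6}\log n\log\log n$ when $\sum_m\varphi^{1/2}(m)<\infty$. Lahiri and Sun [9] obtained the rate $n^{-1/2}$ under fast polynomial strong mixing and further conditions.

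We prove a relative error estimate for sample quantiles under every polynomial φ-mixing rate, assuming smooth marginals and nondegenerate variances, and we determine its optimal exponent. When the coefficients are summable, the resulting critical size of $\log L$ is $n^{3/11}$, to within a factor $n^{o(1)}$, whereas Cramér's range for independent data corresponds to $n^{1/3}$. The reason is that the variance of the empirical distribution function is only Hölder continuous in the threshold. We also strengthen both inequalities of [1]. They become non-asymptotic and no longer need summability, and the first acquires the optimal constant and a dimension-free prefactor when $\log L/n$ is small.

Section 2 states the theorems. Section 3 contains the lemmas, and Section 4 gives the proofs and two corollaries. Section 5 discusses what remains open.

## 2. Main Results

For each $j$, let the variables $X_{jk}$, $k\ge1$, have the same distribution function $F_j$, and put
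$$\varphi_j(m)=\sup|\mathbf P(A'\mid A)-\mathbf P(A')|.\tag{1}$$
The supremum is over $k\ge1$, $A\in\sigma(X_{ji}:i\le k)$ with $\mathbf P(A)>0$, and $A'\in\sigma(X_{ji}:i\ge k+m)$. Nothing is assumed about the dependence between coordinates. We suppose that, for some $K\ge1$ and $\beta>0$,
$$\varphi_j(m)\le Km^{-\beta},\qquad m\ge1,\ 1\le j\le L.\tag{2}$$
Since $\varphi_j$ is nonincreasing, $\sum_m\varphi_j(m)\le K$ implies (2) with $\beta=1$.

Fix $0<q<1$, and let $\hat F_{jn}$ be the empirical distribution function of $X_{j1},\dots,X_{jn}$. Write
$$x_j(q)=\inf\{x:F_j(x)\ge q\},\qquad \hat x_{jn}(q)=\inf\{x:\hat F_{jn}(x)\ge q\}.$$
As in [1], the corresponding vectors are compared in the norm
$$\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|=\frac1L\sum_{j=1}^L|\hat x_{jn}(q)-x_j(q)|.$$

**Assumption 1.** For each $j$ there is $f_j>0$ such that $|F_j(x_j(q)+u/f_j)-q-u|\le Ku^2$ for $|u|\le1/K$.

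**Assumption 2.** For each $j$ and each interval $I\subset\{1,\dots,n\}$ with $|I|\ge K$,
$$\operatorname{Var}\sum_{k\in I}\mathbf 1\{X_{jk}\le x_j(q)\}\ge|I|/K.$$

**Assumption 3.** $c_q:=\min_j\min\{F_j(x_j(q))-q,\ q-F_j(x_j(q)-)\}>0$.

By Taylor's formula, Assumption 1 follows from the smoothness condition of [1] when that condition holds uniformly in $j$. For stationary sequences, Assumption 2 amounts to a positive lower bound on the long-run variances (Remark 1). Assumption 3 covers the discrete case of [1].

Let $\bar\Phi$ be the standard normal tail function, and define
$$\sigma_{jn}^2=n\operatorname{Var}\hat F_{jn}(x_j(q)),\qquad T_{jn}=\frac{\sqrt n\,f_j}{\sigma_{jn}}\big(\hat x_{jn}(q)-x_j(q)\big),\qquad F_q'=\min_jf_j,$$
$$v=\max_j\max\big\{1/K,\ \sigma_{jn}^2,\ n\operatorname{Var}\hat F_{jn}(x_j(q)-)\big\}.$$
Under Assumption 1 the last two entries coincide. Finally, put
$$\gamma_\beta=\min\Big\{2\beta,\ \frac{1+2\beta}{2+2\beta}\Big\}.\tag{3}$$
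The second term is strictly the smaller one exactly when $\beta>\beta_0:=(\sqrt5-1)/4$.

**Theorem 1.** *Assume (2), and let $0<\gamma<\gamma_\beta$. There are $c,C>0$, depending only on $K,\beta,\gamma$, with the following properties.*

*(i) Under Assumptions 1 and 2, for every $j$, either sign, and every $t\ge0$ with $1+t\le c\sqrt n$,*
$$\left|\log\frac{\mathbf P(\pm T_{jn}>t)}{\bar\Phi(t)}\right|\le C\,\frac{(1+t)^{2+\gamma}}{n^{\gamma/2}}.\tag{4}$$

*(ii) Under Assumption 1, if $\log L\le cn$ and $0<\delta\le c$, then*
$$\mathbf P\Big(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|\ge\frac{\delta}{F_q'}\Big)\le8\exp\Big\{-\frac{n\delta^2}{2v}(1-C\delta^\gamma)\Big\}.\tag{5}$$

*(iii) Under Assumption 3, if $0<\delta\le\min\{c,c_q\}$, then*
$$\mathbf P\big(\hat{\mathbf x}_n(q)\ne\mathbf x(q)\big)\le2L\exp\Big\{-\frac{n\delta^2}{2v}(1-C\delta^\gamma)\Big\}.\tag{6}$$

The next theorem shows that part (i) is false for every $\gamma>\gamma_\beta$.

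**Theorem 2.** *Let $\beta>0$, $q=1/2$, $L=1$ and $K=\max\{4,2\cdot3^\beta\}$. Let $\log n\le t_n=o(\sqrt n)$. For all large $n$ there is a sequence, depending on $n$, which has uniform marginals on $[0,1]$, satisfies (2) and Assumptions 1 and 2, and has*
$$\log\frac{\mathbf P(T_{1n}>t_n)}{\bar\Phi(t_n)}\ge c_\beta\,\frac{t_n^{2+\gamma_\beta}}{n^{\gamma_\beta/2}},\tag{7}$$
*where $c_\beta>0$ depends only on $\beta$. If $\beta>\beta_0$, the sequence is strictly stationary. If $\beta\ge1$, it also satisfies $\sum_m\varphi_1(m)\le2$.*

## 3. Preliminary Lemmas

We consider one sequence satisfying (2) and drop the index $j$. Let $\mathfrak F_a=\sigma(X_1,\dots,X_a)$, with $\mathfrak F_0$ trivial. For an integer interval $I=(a,b]$, the symbols $\mathbf E_I$ and $\mathbf P_I$ denote conditioning on $\mathfrak F_a$. Conditional bounds hold almost surely, and they pass to earlier σ-fields by the tower property.

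For a Borel set $B$ with $p=\mathbf P(X_1\in B)$, put
$$S_I=S_I(B)=\sum_{k\in I}(\mathbf 1_B(X_k)-p),\qquad V_I=V_I(B)=\mathbf ES_I^2.$$
Passing to the complement of $B$ changes the sign of $S_I$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $K$, $\beta$ and the exponents that have been fixed.

Let $\mathfrak n_u$ be the density of $N(0,u)$. We use the standard inequalities
$$t\le-(\log\bar\Phi)'(t)=\frac{\mathfrak n_1(t)}{\bar\Phi(t)}\le1+t,\qquad\bar\Phi(t)\le2\mathfrak n_1(t),\qquad t\ge0.\tag{8}$$

The first lemma is a conditional form of Ibragimov's covariance inequality [10].

**Lemma 1.** *Let $W$ be a bounded complex function of $(X_k)_{k\ge a+r}$ with $\mathbf E(|W|^s\mid\mathfrak F_a)\le M^s$, where $s>1$ and $M$ is a constant. Then $|\mathbf E(W\mid\mathfrak F_a)-\mathbf EW|\le2\varphi(r)^{1-1/s}M$.*

**Proof.** Let $A\in\mathfrak F_a$ have positive probability. On $\sigma(X_k:k\ge a+r)$, the variation measure $|\mathbf P(\cdot\mid A)-\mathbf P|$ has mass at most $2\varphi(r)$ and is dominated by $\mathbf P(\cdot\mid A)+\mathbf P$. Hölder's inequality gives
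$$|\mathbf E(W\mid A)-\mathbf EW|\le(2\varphi(r))^{1-1/s}(2M^s)^{1/s}.$$
As $A$ is arbitrary, the lemma follows. □

The next proof uses doubling and stopping arguments that are classical for φ-mixing sequences; see [10,11].

**Lemma 2.** *We have $\mathbf E_I\exp\{c|S_I|/(1+\sqrt{p|I|})\}\le C$. In particular, for some $c_0>0$,*
$$\mathbf E_I\exp\{c_0|S_I|/\sqrt m\}\le C\qquad\text{if }|I|\le m.\tag{9}$$

**Proof.** We may assume $p>0$. Put $w_m=\sup_{|I|\le m}\|\mathbf E_IS_I^2\|_\infty^{1/2}$ and $m_0=\max\{1,\lfloor1/(8p)\rfloor\}$.

We first show that $w_{m_0}\le C$. This is clear if $m_0=1$, so suppose $pm_0\le1/8$. Let
$$N_I=\sum_{k\in I}\mathbf 1_B(X_k),\qquad d=\sup_{|I|\le m_0}\|\mathbf E_IN_I^2\|_\infty^{1/2}<\infty.$$
Fix $r$ with $Kr^{-\beta}\le1/8$. For $I=(a,b]$ of length at most $m_0$, let $\tau$ be the first $k\in(a+r,b]$ with $X_k\in B$, or $\infty$ if there is none. Then
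$$\mathbf P_I(\tau<\infty)\le pm_0+\varphi(r)\le\tfrac14,\qquad N_I\le r+1+\mathbf 1\{\tau<\infty\}N_{(\tau,b]}.$$
Conditioning at time $\tau$ gives $d\le r+1+d/2$. Hence $w_{m_0}\le d+1\le C$.

Next let $|J|\le m$. Removing the first $r$ terms and applying Lemma 1 gives $|\mathbf E_JS_J|\le r+2\varphi(r)^{1/2}w_m$ for every $r\ge1$. Splitting an interval in two, we obtain
$$w_{2m}^2\le2w_m^2+2w_m\big(r+2\varphi(r)^{1/2}w_m\big).$$
Take $m=2^km_0$ and $r=\lceil2^{k/4}\rceil$. The numbers $b_k=\max\{1,2^{-k}w^2_{2^km_0}\}$ satisfy
$$b_{k+1}\le b_k\big(1+C2^{-k/4}+C2^{-k\beta/8}\big),$$
so they are bounded. Thus $w_m\le C(1+\sqrt{pm})$ for all $m$.

Finally, fix $I=(a,b]$ and let $w=\max\{1,w_{|I|}\}$. For $J=(a',b]\subset I$, stopping at the first passage above $4w$ and using Chebyshev's inequality twice gives
$$\tfrac34\,\mathbf P_J\Big(\max_{k\in J}|S_{(a',k]}|>4w\Big)\le\mathbf P_J(|S_J|>2w)\le\tfrac14.$$
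Apply this at the successive times at which the partial sum has moved by more than $4w$ since the previous such time. Each move is at most $5w$. Therefore $\mathbf P_I(|S_I|>5wl)\le3^{-l}$ for all integers $l\ge1$, which proves the lemma. □

In Lemmas 3–6, $\alpha$ is any fixed number with
$$0<\alpha<\min\{2\beta,1\}.$$

We shall join $N$ consecutive intervals of length at most $m$ by *pairwise merging*: unite the first with the second, the third with the fourth, and so on, and then repeat. Round $i=0,1,\dots$ occurs only if $2^i<N$. It consists of at most $N2^{-i}$ unions of two intervals of length at most $2^im$.

**Lemma 3.** *There is $c_1>0$ with the following property. If $|J|\le m$ and $g:\mathbb R\to\mathbb C$ is continuously differentiable with $|g'(u)|\le De^{c_1|u|/\sqrt m}$, then*
$$|\mathbf E_Jg(S_J)-\mathbf Eg(S_J)|\le CDm^{(1-\alpha)/2}.\tag{10}$$
*Moreover, if $I$ is partitioned into intervals $I_1,\dots,I_N$ of length at most $m$, then*
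$$\Big|V_I-\sum_lV_{I_l}\Big|\le CNm^{1-\alpha/2}.\tag{11}$$

**Proof.** Choose $s\ge2$ with $\beta(1-1/s)\ge\alpha/2$, and let $c_1=c_0/(2s)$. For $J=(a,b]$, put $J_k=J\cap[a+2^k,\infty)$ and $W_k=g(S_{J_k})-g(S_{J_{k+1}})$, $k\ge0$. Then $g(S_J)=g(0)+\sum_{2^k\le m}W_k$, and
$$|W_k|\le D|S_{J_k\setminus J_{k+1}}|\Big(e^{c_1|S_{J_k}|/\sqrt m}+e^{c_1|S_{J_{k+1}}|/\sqrt m}\Big).$$
By (9) and the Cauchy–Schwarz inequality, $\mathbf E_J|W_k|^s\le(CD2^{k/2})^s$. Lemma 1 with $r=2^k$ gives $|\mathbf E_JW_k-\mathbf EW_k|\le CD2^{k(1-\alpha)/2}$. Summing over $k$ proves (10).

Taking $g(u)=u$ shows that $|\mathbf ES_JS_{J'}|\le Cm^{1-\alpha/2}$ for adjacent intervals $J,J'$ of length at most $m$. By pairwise merging, the left side of (11) is at most
$$C\sum_{i\ge0}N2^{-i}(2^im)^{1-\alpha/2}\le CNm^{1-\alpha/2}.\qquad\square$$

**Lemma 4.** *For every interval $I$ and every $z\in\mathbb C$, with $\ell=\operatorname{Re}z$,*
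$$\big|\mathbf E_Ie^{zS_I}-e^{z^2V_I/2}\big|\le e^{\ell^2V_I/2}\Big(\exp\big\{C|z|^\alpha(1+|I||z|^2)\big\}-1\Big).\tag{12}$$

**Proof.** Let $c_2\le\min\{1,c_1/2\}$ be a sufficiently small positive constant.

*Short intervals.* Suppose $\rho:=|z|\sqrt m\le c_2$, and put $R_J=e^{zS_J}-1-zS_J$. For $|J|\le m$, (9) gives
$$\mathbf E|e^{zS_J}-1|\le C\rho,\qquad\mathbf E|R_J|\le C\rho^2,\qquad\mathbf Ee^{zS_J}=1+O(\rho^2).$$
Let $J'$ immediately follow $J$, both of length at most $m$. With the bilinear covariance,
$$\operatorname{Cov}(e^{zS_J},e^{zS_{J'}})=z^2\mathbf ES_JS_{J'}+z\operatorname{Cov}(R_J,S_{J'})+\operatorname{Cov}(e^{zS_J}-1,R_{J'}).$$
Apply (10) on $J'$, first with $g(u)=u$ and $D=1$, and then with $g(u)=e^{zu}-1-zu$ and $D=C|z|\rho$. The first term on the right is $O(\rho^2m^{-\alpha/2})$, and the other two are $O(\rho^3m^{-\alpha/2})$.

Put $\psi(J)=\log\mathbf Ee^{zS_J}-z^2V_J/2$. We use the principal logarithm, all the expectations involved being close to 1. Then
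$$\begin{aligned}\psi(J\cup J')-\psi(J)-\psi(J')&=\log\Big(1+\frac{\operatorname{Cov}(e^{zS_J},e^{zS_{J'}})}{\mathbf Ee^{zS_J}\,\mathbf Ee^{zS_{J'}}}\Big)-z^2\mathbf ES_JS_{J'}\\&=O\big(|z|^3m^{(3-\alpha)/2}\big).\end{aligned}$$
For a single point, $\psi=O(|z|^3)$. Now let $|I|\le m$ and merge its points pairwise, using the last estimate with $2^i$ in place of $m$ in round $i$. This gives
$$|\psi(I)|\le Cm|z|^3\sum_{2^i\le m}2^{i(1-\alpha)/2}\le C|z|^\alpha\rho^{3-\alpha}.$$
Also, (10) with $g(u)=e^{zu}$ gives $|\mathbf E_Ie^{zS_I}-\mathbf Ee^{zS_I}|\le C|z|^\alpha\rho^{1-\alpha}$. Consequently,
$$\big|\mathbf E_Ie^{zS_I}-e^{z^2V_I/2}\big|\le d:=C|z|^\alpha\qquad\text{if }|z|^2|I|\le c_2^2.\tag{13}$$
The same estimate at $\ell$ shows that $\mathbf E_Ie^{\ell S_I}\le(1+d)e^{\ell^2V_I/2}$ for these intervals.

*General intervals.* Let $0<|z|\le c_2$ and $m=\lfloor c_2^2/|z|^2\rfloor$. Partition $I$ into $N\le C(1+|I||z|^2)$ consecutive intervals $I_l$ of length at most $m$, and put $V'=\sum_lV_{I_l}$. Replace $e^{zS_{I_l}}$ by $e^{z^2V_{I_l}/2}$ one factor at a time, beginning with the last. By (13) and the bound after it,
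$$\big|\mathbf E_Ie^{zS_I}-e^{z^2V'/2}\big|\le e^{\ell^2V'/2}\sum_{l=1}^Nd(1+d)^{l-1}\le e^{\ell^2V'/2}(e^{Nd}-1).$$
By (11), $\eta:=|z|^2|V_I-V'|\le CN|z|^\alpha$. So the left side of (12) is at most $e^{\ell^2V_I/2}(e^{Nd+\eta}-1)$, as required.

If $|z|>c_2$, the left side of (12) is at most $e^{\ell^2V_I/2}(e^{|z||I|}+1)$, and it suffices to enlarge $C$. □

In the next two lemmas, $I$ has length $n$ and
$$V_J\ge|J|/(2K)\quad\text{for all intervals }J\subset I\text{ with }|J|\ge K.\tag{14}$$
We use Lindeberg's replacement method with Gaussian smoothing, as Bolthausen [12] and Rio [13] did for Berry–Esseen bounds. To obtain a relative error, we replace blocks of geometrically growing length and track an exponentially weighted supremum of the smoothed densities.

**Lemma 5.** *Assume (14). If $n\ge K$, $t\ge0$ and $\varepsilon:=(1+t)^{2+\alpha}n^{-\alpha/2}\le1$, then*
$$\big|\mathbf P_I(S_I>t\sqrt{V_I})-\bar\Phi(t)\big|\le C_1\varepsilon\,\bar\Phi(t).$$

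**Proof.** Let $I=(a,b]$. It suffices to prove the estimate for $\mathbf Q=\mathbf P(\cdot\mid A)$, where $A\in\mathfrak F_a$ is any event of positive probability. Put
$$V=V_I\asymp n,\qquad y=t\sqrt V,\qquad\lambda=(1+t)/\sqrt V.$$
Then $n\lambda^{2+\alpha}\asymp\varepsilon$ and $n\lambda^2\ge c$. Hence $\lambda+\lambda^\alpha\le C\varepsilon$.

Cut $I$, starting from its *right* end, into intervals $J_0,\dots,J_r$, with $|J_k|=2^k$ for $k<r$ and $1\le|J_r|\le2^r$. Thus $2^r\le n<2^{r+1}$. For $0\le k\le r+1$, define
$$Z_k=\sum_{l\ge k}S_{J_l},\qquad u_k=1+\sum_{l<k}V_{J_l},$$
$$p_k(x)=\mathbf E_{\mathbf Q}\mathfrak n_{u_k}(x-Z_k),\qquad M_k=\sup_xe^{\lambda x}p_k(x).$$
Put $\epsilon_k=2^{-k\alpha/2}+2^k\lambda^{2+\alpha}$, so that $\sum_{k\le r}\epsilon_k\le C$.

*One replacement.* Fix $k\le r$, and write $N=2^k$ and $J=J_k$. By (9) and (14), $u_k\asymp u_{k+1}\asymp N$. Consider the random function
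$$D(x)=\mathbf E_J\mathfrak n_{u_k}(x-S_J)-\mathfrak n_{u_{k+1}}(x).$$
Since $S_J$ takes finitely many values, $D$ is defined, and (12) holds for $J$, for all arguments outside a single null set. Since $A$ and $Z_{k+1}$ are determined before $J$ begins,
$$p_k(x)-p_{k+1}(x)=\mathbf E_{\mathbf Q}D(x-Z_{k+1}).\tag{15}$$
For any real $\ell$, with $z=\ell+i\theta$, the inversion formula for normal densities gives
$$D(x)=\frac1{2\pi}\int_{\mathbb R}e^{-zx+z^2u_k/2}\big(\mathbf E_Je^{zS_J}-e^{z^2V_J/2}\big)\,d\theta.$$

Let $|\ell-\lambda|\le3/\sqrt N$. Then
$$|z|^\alpha(1+N|z|^2)\le N^{-\alpha/2}+2N|z|^{2+\alpha}\le C\epsilon_k(1+|\theta|\sqrt N)^3.$$
By (12) at the real point $\ell$, the difference in the integrand is at most $Ce^{\ell^2V_J/2}$ in modulus. Use this bound when $\epsilon_k(1+|\theta|\sqrt N)^3>1$, and (12) at $z$ otherwise. In both cases the difference is at most $C\epsilon_k(1+|\theta|\sqrt N)^3e^{\ell^2V_J/2}$. Integrating over $\theta$,
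$$|D(x)|\le C\epsilon_kN^{-1/2}e^{-\ell x+\ell^2u_{k+1}/2}.\tag{16}$$
As $\int D=0$, we may define $H(x)=\int_x^\infty D=-\int_{-\infty}^xD$. For $\ell\ne0$, one of these two formulas bounds $|H(x)|$ by $|\ell|^{-1}$ times the right side of (16).

Now take $\ell=\lambda+h/\sqrt N$, where

- $h=1$ if $x\ge\lambda u_{k+1}$;
- $h=-1$ if $x<\lambda u_{k+1}$ and $\lambda\sqrt N\ge2$;
- $h=-3$ otherwise.

In each case $|\ell|\sqrt N\ge(1+\lambda\sqrt N)/3$. We obtain
$$|D(x)|\le\frac{C\epsilon_k}{\sqrt N}G(x),\qquad|H(x)|\le\frac{C\epsilon_k}{1+\lambda\sqrt N}G(x),\tag{17}$$
where
$$G(x)=\exp\Big\{-\lambda x+\frac{\lambda^2u_{k+1}}2-\frac{|x-\lambda u_{k+1}|}{\sqrt N}\Big\}.$$

If $\xi$ has law $N(0,u_{k+1})$, completing the square gives
$$\int e^{-|w|/\sqrt N+\lambda w}\,\mathfrak n_{u_{k+1}}(x+w)\,dw=e^{-\lambda x+\lambda^2u_{k+1}/2}\,\mathbf Ee^{-|\xi-x+\lambda u_{k+1}|/\sqrt N}\ge cG(x).$$
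Therefore
$$\mathbf E_{\mathbf Q}G(x-Z_{k+1})\le C\int e^{-|w|/\sqrt N+\lambda w}p_{k+1}(x+w)\,dw\le C\sqrt N\,e^{-\lambda x}M_{k+1}.$$
Together with (15) and (17), this yields
$$M_k\le(1+C\epsilon_k)M_{k+1},\qquad\Big|\int_y^\infty(p_k-p_{k+1})\Big|\le\frac{C\epsilon_k\sqrt N}{1+\lambda\sqrt N}\,e^{-\lambda y}M_{k+1}.\tag{18}$$

*Summation.* Let $u=u_{r+1}\asymp n$. Apply (11) to the two intervals $J_k$ and $J_{k-1}\cup\dots\cup J_0$, and sum over $k$. This gives $|u-V|\le Cn^{1-\alpha/2}$, so $\lambda^2|u-V|\le C\varepsilon$. Moreover,
$$M_{r+1}=(2\pi u)^{-1/2}e^{\lambda^2u/2},\qquad-\lambda y+\lambda^2V/2=(1-t^2)/2.$$
The first inequality in (18) and (8) now give, for every $k$,
$$e^{-\lambda y}M_k\le Cn^{-1/2}e^{-t^2/2}\le C\lambda\bar\Phi(t).$$
By the second inequality in (18),
$$\Big|\int_y^\infty p_0-\bar\Phi(y/\sqrt u)\Big|\le C\bar\Phi(t)\sum_{k\le r}\epsilon_k\min\{1,\lambda2^{k/2}\}\le C\bar\Phi(t)(\lambda^\alpha+n\lambda^{2+\alpha})\le C\varepsilon\bar\Phi(t).$$
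Since $u_0=1$, the error caused by smoothing is
$$\Big|\mathbf Q(S_I>y)-\int_y^\infty p_0\Big|\le\mathbf E_{\mathbf Q}\bar\Phi(|y-S_I|)\le2p_0(y)\le C\lambda\bar\Phi(t)\le C\varepsilon\bar\Phi(t).$$
Finally, $y/\sqrt u=t(1+O(n^{-\alpha/2}))$, so (8) gives $\bar\Phi(y/\sqrt u)=\bar\Phi(t)(1+O(\varepsilon))$. □

**Lemma 6.** *Assume (14). If $t\ge0$ and $1+t\le c\sqrt n$, then*
$$\left|\log\frac{\mathbf P_I(S_I>t\sqrt{V_I})}{\bar\Phi(t)}\right|\le C(1+t)^{2+\alpha}n^{-\alpha/2}.$$
*For $t>0$ the same holds for the event $\{S_I\ge t\sqrt{V_I}\}$.*

**Proof.** Put $\mu=(1+t)/\sqrt n\le c$, $\varepsilon=n\mu^{2+\alpha}$ and $y=t\sqrt{V_I}$. It suffices to prove the bound $C\varepsilon\log(1/\mu)$, because applying that bound with a slightly larger $\alpha$ absorbs the logarithm.

If $\varepsilon\le\varepsilon_0:=\min\{1,1/(2C_1)\}$, use Lemma 5. Suppose $\varepsilon>\varepsilon_0$. Since $(1+t)^2=\varepsilon\mu^{-\alpha}$, (8) gives
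$$\log\bar\Phi(t)=-t^2/2+O(\varepsilon\log(1/\mu)).$$
Markov's inequality and (12) at $z=t/\sqrt{V_I}$ give $\log\mathbf P_I(S_I>y)\le-t^2/2+C\varepsilon$. This is the upper bound.

For the lower bound, let $N=\lceil C_2\varepsilon\rceil$, with a constant $C_2\ge1/\varepsilon_0$ chosen below. Partition $I$ into $N$ intervals $I_l$ with lengths in $[n/(2N),2n/N]$. We have $n/N\ge\mu^{-2-\alpha}/(2C_2)$, which exceeds $\max\{2K,\mu^{-2}\}$ if $c$ is small. Put
$$V'=\sum_lV_{I_l}\asymp n,\qquad t_l=y\sqrt{V_{I_l}}/V'\le C\mu\sqrt{|I_l|}\le C\mu^{-\alpha/2}.$$
Then $\sum_lt_l\sqrt{V_{I_l}}=y$ and $\sum_lt_l^2=y^2/V'$. Also
$$(1+t_l)^{2+\alpha}|I_l|^{-\alpha/2}\le C\big(|I_l|^{-\alpha/2}+|I_l|\mu^{2+\alpha}\big)\le C(\mu^\alpha+1/C_2),$$
with $C$ independent of $C_2$. Choose first $C_2$ and then $c$ to make this at most $\varepsilon_0$. Applying Lemma 5 conditionally on each $I_l$, and then (8), we get
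$$\mathbf P_I(S_I>y)\ge\prod_{l=1}^N\frac{\bar\Phi(t_l)}2\ge\exp\Big\{-\frac{y^2}{2V'}-CN\log(1/\mu)\Big\}.$$
By (11), $|V_I-V'|\le Cn(n/N)^{-\alpha/2}\le Cn\mu^\alpha$. Hence $y^2/V'\le t^2+C\varepsilon$. As $N\le2C_2\varepsilon$, the lower bound follows.

The last assertion follows by taking left limits in $t$. □

The final lemma controls the change of the variance when the threshold moves.

**Lemma 7.** *Let $0<\gamma<(1+2\beta)/(2+2\beta)$. If $B\subset B'$ and $\Delta=\mathbf P(X_1\in B'\setminus B)$, then for every interval $I$,*
$$|V_I(B')-V_I(B)|\le C|I|\Delta^\gamma.$$

**Proof.** Assume $\Delta>0$. Put $U_J=S_J(B)+S_J(B')$ and $R_J=S_J(B'\setminus B)$. The difference of the variances equals $\mathbf EU_IR_I$.

Fix $s\ge2$ and let $\nu=1-1/s$. Let $J,J'$ have lengths at most $m$ and distance at least $m$, in either order. Since $U_J$ is centered, Hölder's inequality and (9) give
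$$|\mathbf EU_JR_{J'}|\le\sum_{k\in J'}\mathbf E|U_J|\mathbf 1_{B'\setminus B}(X_k)\le Cm^{3/2}\Delta^\nu.$$
Lemma 1, applied to the later of the two sums, and Lemma 2 give
$$|\mathbf EU_JR_{J'}|\le Cm^{-\beta\nu}\sqrt m\,(1+\sqrt{m\Delta}).$$

Expand $\mathbf EU_IR_I$ over pairs $(i,i')\in I^2$. The pairs with $|i-i'|\le1$ contribute at most $6|I|\Delta$ in modulus. For each $m=2^k$, cut $I$ from the left into cells of length $m$, the last possibly shorter. Assign each remaining pair to the largest $m$ at which its two cells are neither equal nor adjacent.

The pairs assigned to $m$ form a disjoint union of products $J\times J'$ of cells whose positions differ by 2 or 3. There are at most $8|I|/m$ such products. Hence
$$\frac{|\mathbf EU_IR_I|}{|I|}\le6\Delta+C\sum_{m=2^k}\min\big\{m^{1/2}\Delta^\nu,\ m^{-\beta\nu}(m^{-1/2}+\sqrt\Delta)\big\}.$$
Split the sum at $M=\Delta^{-1/(1+\beta)}$, and note that $\sqrt\Delta\le M^{-1/2}$. The right side is at most
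$$C\big(M^{1/2}\Delta^\nu+M^{-1/2-\beta\nu}\big)=C\Big(\Delta^{\nu-\frac1{2+2\beta}}+\Delta^{\frac{1+2\beta\nu}{2+2\beta}}\Big).$$
Both exponents exceed $\gamma$ when $s$ is large. □

## 4. Proofs of Main Results

**Proof of Theorem 1.** We use the lemmas with $\alpha=\gamma$, and omit the subscript $I$ when $I=(0,n]$. By (9), $1/K\le v\le C$.

Under Assumption 1, fix a coordinate and a small $\delta\ge0$. Put
$$B_\pm=(-\infty,x(q)\pm\delta/f],\qquad\Delta_\pm=|F(x(q)\pm\delta/f)-q|=\delta(1+O(\delta)).$$
Since $\hat x_n(q)\le x$ if and only if $\hat F_n(x)\ge q$,
$$\begin{aligned}\{f\cdot(\hat x_n(q)-x(q))>\delta\}&=\{-S(B_+)>n\Delta_+\},\\ \{f\cdot(\hat x_n(q)-x(q))\le-\delta\}&=\{S(B_-)\ge n\Delta_-\}.\end{aligned}\tag{19}$$
As $F(x(q))=q$, Lemma 7 gives, for every interval $J$,
$$\big|V_J(B_\pm)-V_J((-\infty,x(q)])\big|\le C|J|\delta^\gamma.\tag{20}$$

(i) Take $\delta=t\sigma_n/\sqrt n$. If $c$ is small, Assumption 2 and (20) imply (14) for $B_\pm$ and their complements. They also give
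$$t_\pm:=n\Delta_\pm/\sqrt{V(B_\pm)}=t(1+O(\delta^\gamma)).$$
By (8),
$$|\log\bar\Phi(t_\pm)-\log\bar\Phi(t)|\le C(1+t)^2\delta^\gamma\le C(1+t)^{2+\gamma}n^{-\gamma/2}.$$
Lemma 6 and (19) now give (4) for $\mathbf P(T_n>t)$, $t\ge0$, and for $\mathbf P(T_n\le-t)$, $t>0$. Taking right limits in $t$ gives it for $\mathbf P(T_n<-t)$, $t\ge0$.

(ii) Let $D_j=f_j|\hat x_{jn}(q)-x_j(q)|$ and $\lambda=\delta/v$. By (12), (20) and Markov's inequality, each event in (19) has probability at most
$$\exp\Big\{-n\lambda\delta(1-K\delta)+\frac{n\lambda^2}2(v+C\delta^\gamma)+C\lambda^\gamma(1+n\lambda^2)\Big\}.$$
If $n\delta^2\ge v$, the last term in the exponent is $O(n\delta^{2+\gamma})$. Hence, for a small constant $\delta_0$,
$$\mathbf P(D_j>\delta)\le2e^{-nh(\delta)},\qquad h(\delta)=\frac{\delta^2}{2v}(1-C\delta^\gamma),\qquad0\le\delta\le\delta_0.\tag{21}$$
If $n\delta^2<v$, this holds because the right side exceeds 1. We take $C\delta_0^\gamma\le1/3$, so that $h$ is convex and strictly increasing on $[0,\delta_0]$.

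Put $W_j=nh(\min\{D_j,\delta_0\})$. Then $\mathbf P(W_j>w)\le2e^{-w}$ for all real $w$. Whatever the dependence between the coordinates, the average $\bar W$ satisfies
$$\mathbf P(\bar W\ge w)\le\mathbf E(\bar W-w+1)_+\le\frac1L\sum_j\mathbf E(W_j-w+1)_+\le2e^{1-w}.$$
This is the factor $e$ known for geometric means of $p$-values [14].

Let $\delta\le\delta_0/2$. On the event in (5), the average of the $D_j$ is at least $\delta$. So either some $D_j$ exceeds $\delta_0$, or $\bar W\ge nh(\delta)$ by Jensen's inequality. The probability in (5) is therefore at most
$$2e^{1-nh(\delta)}+2Le^{-nh(\delta_0)}.$$
By convexity $h(\delta)\le h(\delta_0)/2$, and $\log L\le nh(\delta_0)/2$ if $c$ is small. Since $2e+2<8$, (5) follows.

(iii) If $\hat x_n(q)>x(q)$, then $-S((-\infty,x(q)])\ge n\delta$. If $\hat x_n(q)<x(q)$, then $S((-\infty,x(q)))\ge n\delta$. Both sums have variance at most $nv$. The argument for (21) bounds $\mathbf P(\hat x_n(q)\ne x(q))$ by $2e^{-nh(\delta)}$. Summing over the coordinates gives (6). □

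**Proof of Theorem 2.** Write $t=t_n$, $T=T_{1n}$ and $\delta=t/(2\sqrt n)\to0$. In both constructions the marginals are uniform and the indicators $\mathbf 1\{X_k\le1/2\}$ are pairwise independent. Thus Assumptions 1 and 2 hold, $f=1$, $\sigma_n=1/2$, and
$$\{T>t\}=\{\hat F_n(1/2+\delta)<1/2\}.$$
We must bound the logarithm in (7) below by $ct^2\delta^{\gamma_\beta}$.

*Case $\beta>\beta_0$.* Let $m$ be the largest odd integer not exceeding $\delta^{-1/(1+\beta)}$. Then $m\to\infty$, $m=o(n)$ and $\delta\sqrt m\sim\delta^{\gamma_\beta}$.

Let $U_k$, $k\in\mathbb Z$, be independent and uniform on $[0,1]$. Put $\zeta_k=1$ if $U_k\le1/2$ and $\zeta_k=-1$ otherwise, and let $\xi_k$ be the sign of $\zeta_{k-1}+\dots+\zeta_{k-m}$. With $W=(1/2,1/2+2\delta]$, define
$$X_k=\begin{cases}U_k,&U_k\notin W,\\ \frac12+\frac12\big(U_k-\frac12\big)+\frac\delta2(1-\xi_k),&U_k\in W.\end{cases}$$
So $\xi_k$ decides in which half of $W$ the observation lies. The sequence is strictly stationary. Its marginal is uniform, because $\xi_k$ is symmetric and independent of $U_k$.

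To bound the mixing coefficients, fix $a$ and recompute $(X_k)_{k>a}$ with the $U_i$, $i\le a$, replaced by independent copies. The new sequence has the same law and is independent of $\mathfrak F_a$. It equals the old one unless $U_k\in W$ for some $a<k\le a+m$. That event is independent of $\mathfrak F_a$ and has probability at most $2m\delta\le2m^{-\beta}$. Hence $\varphi(k)\le2m^{-\beta}$ for $k\le m$, while $\varphi(k)=0$ for $k>m$. This gives (2), and also $\sum_k\varphi(k)\le2$ when $\beta\ge1$.

For $B=(-\infty,1/2+\delta]$ we have
$$\mathbf 1_B(X_k)=\frac{1+\zeta_k}2+\eta_k,\qquad\eta_k=\mathbf 1_W(U_k)\frac{1+\xi_k}2.$$
Here $\mathbf E\zeta_k\eta_k=-\delta$. For $k-m\le i<k$, symmetry and Khintchine's inequality give
$$\mathbf E\zeta_i\eta_k=\frac\delta m\mathbf E|\zeta_1+\dots+\zeta_m|\ge\frac\delta{\sqrt{3m}}.$$
For all other $i$, $\mathbf E\zeta_i\eta_k=0$. Discarding $\operatorname{Var}\sum_k\eta_k\ge0$, we find for large $n$ that
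$$V(B)\ge\frac n4-n\delta+(n-m)\delta\sqrt{m/3}\ge\frac n4\big(1+\delta^{\gamma_\beta}\big).$$
Thus $t'=n\delta/\sqrt{V(B)}$ satisfies $t'^2\le t^2(1-\delta^{\gamma_\beta}/2)$.

By (20), condition (14) holds for $B$. Since $\beta>\beta_0$, we may apply Lemma 6 with $\gamma_\beta<\alpha<\min\{2\beta,1\}$. Together with (8), it gives
$$\log\mathbf P(T>t)\ge\log\bar\Phi(t')-Ct^2\delta^\alpha\ge\log\bar\Phi(t)+\tfrac14t^2\delta^{\gamma_\beta}-Ct^2\delta^\alpha.$$
This proves (7) in this case.

*Case $\beta\le\beta_0$.* Now $\gamma_\beta=2\beta<1$. Let $m$ be the smallest odd integer with $m\ge\delta^{-2}$, and let $\epsilon=m^{-\beta}\sim\delta^{2\beta}$.

Divide the coordinates of $[0,1]^{3m}$ into three consecutive groups of size $m$. Put $\xi_i=1$ if most coordinates in group $i$ exceed $1/2$, and $\xi_i=-1$ otherwise. Form the sequence from independent blocks of length $3m$, each with density $1+\epsilon\xi_1\xi_2\xi_3$. Integrating out any one group leaves the uniform density. So the observations are uniform and pairwise independent.

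Given the past, the density of the rest of the current block is at least $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. Its unconditional density has the same lower bound. Therefore $\varphi(k)\le2\epsilon$ for $k<3m$, while $\varphi(k)=0$ for $k\ge3m$. This gives (2).

The sample contains $N=\lfloor n/(3m)\rfloor\sim t^2/12$ complete blocks. Let $\chi_l$ be the value of $\xi_1\xi_2\xi_3$ in block $l$, and put
$$E=\{T>t\},\qquad E'=\{\chi_1+\dots+\chi_N\le N/2\}.$$
Let $\mathbf P_0$ be the law of an independent uniform sample. An incomplete block has density at least $1-\epsilon$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
$$\mathbf P(E)\ge(1-\epsilon)\,e^{\epsilon N/2-\epsilon^2N}\big(\mathbf P_0(E)-\mathbf P_0(E\cap E')\big).\tag{22}$$
Independent sequences satisfy (2) with every exponent. So Theorem 1(i), with some $\gamma\in(2\beta,1)$, gives
$$\log\mathbf P_0(E)=\log\bar\Phi(t)+o(t^2\delta^{2\beta}).\tag{23}$$

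Under $\mathbf Q$, let the observations be independent, with mass $1/2$ spread uniformly on each of $[0,1/2+\delta]$ and $(1/2+\delta,1]$. If $H$ counts the observations in the second interval, then $E=\{H>n/2\}$. On $E$,
$$\frac{d\mathbf P_0}{d\mathbf Q}=(1-2\delta)^H(1+2\delta)^{n-H}\le(1-4\delta^2)^{n/2}\le e^{-t^2/2}.$$
We have $\mathbf Q(X_1>1/2)=1/2+\delta/(1+2\delta)$ and $m\delta^2\to1$. The central limit theorem gives $\mathbf E_{\mathbf Q}\chi_1\to(1-2\bar\Phi(2))^3>3/4$. By Hoeffding's inequality, $\mathbf Q(E')\le e^{-N/32}$ for large $n$. Thus $\mathbf P_0(E\cap E')\le e^{-t^2/2-N/32}$.

Using (8), (23) and $t\ge\log n$, we conclude that for large $n$
$$\frac{\mathbf P_0(E\cap E')}{\mathbf P_0(E)}\le e^{-ct^2}\le\frac1n=o(t^2\delta^{2\beta}).$$
Substitution in (22) gives $\log(\mathbf P(E)/\bar\Phi(t))\ge(1/24-o(1))t^2\delta^{2\beta}$, which is (7). □

**Remark 1.** Suppose a coordinate is strictly stationary, and let $0<\gamma<\gamma_\beta$. By (11), $|\sigma^2_{mm'}-\sigma^2_m|\le Cm^{-\gamma/2}$ for all $m,m'\ge1$. Hence $\sigma_n^2$ converges to a limit $\sigma^2$, and $|\sigma_n^2-\sigma^2|\le Cn^{-\gamma/2}$. If these limits are bounded away from zero, Assumption 2 holds after enlarging $K$. By (8), $\sigma_n$ may then be replaced by $\sigma$ in (4).

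**Remark 2.** For uniformly bounded sums of mixing coefficients, (4) holds with every $\gamma<3/4$. Under Assumptions 1 and 2, it replaces the upper bound of [1] by a two-sided estimate, and the tail ratio tends to 1 for $t\le n^r$ whenever $r<3/22$. Using (4) for $t\le\log n$ and monotonicity beyond also gives the Berry–Esseen rate $n^{-\gamma/2}$, which is faster than the rate in [8] once $\gamma>1/3$. For sums of indicators satisfying (14), Lemma 6 gives the range $t\le n^r$ for every $r<1/6$ as soon as $\beta\ge1/2$; compare [5].

**Remark 3.** The counterpart of (5) is displayed in [1] without a factor $L$, but the union bound in its proof produces one. Part (ii) shows that the factor can indeed be removed. The exponent in (6) is of order $n$ rather than $\sqrt{n\log L}$. For summable coefficients that order also follows from Rio's inequality [2].

The first corollary identifies the best constant in the theorem of Peng and Han.

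**Corollary 1.** *Suppose that Assumption 1 holds and $\sum_m\varphi_j(m)\le\varphi$ for all $j$. Then Theorem 1(ii) holds for every $0<\gamma<3/4$, with constants depending on $K,q,\varphi,\gamma$, and with $2v$ replaced by*
$$b_q^*=2q(1-q)+4\varphi\min\{q,1-q\}.$$
*We have $b_q^*\le b_q$, with strict inequality if $q\ne1/2$ and $\varphi>0$. For no $q$ and $\varphi$ can $b_q^*$ be replaced by a smaller positive number.*

**Proof.** Enlarge $K$ so that $K\ge\max\{\varphi,1/(q(1-q))\}$, and take $\beta=1$. Apply (1) to $A=\{X_{jk}\le x_j(q)\}$ and to its complement. This bounds the covariance of the indicators at lag $m$ by $\min\{q,1-q\}\varphi_j(m)$. Hence $2v\le b_q^*$. The comparison with $b_q$ follows from $\min\{q,1-q\}\le2q(1-q)$, which is strict for $q\ne1/2$.

For optimality, take a stationary two-state Markov chain with invariant law $(q,1-q)$. At each step it keeps its state with probability $\rho$, and otherwise redraws it from the invariant law. Given the chain, draw the $X_k$ independently and uniformly from $[0,q]$ or $(q,1]$, according to the state.

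Then $\varphi(m)=\max\{q,1-q\}\rho^m$. Choose $\rho$ so that these numbers sum to $\varphi$. We get
$$2\sigma_n^2\to2q(1-q)\frac{1+\rho}{1-\rho}=b_q^*.$$
For $\delta=n^{-1/4}$, Theorem 1(i) gives $\log\mathbf P(|\hat x_n(q)-q|>\delta)\sim-n\delta^2/b_q^*$. □

The second corollary gives the critical dimension exponent
$$\kappa_\beta=\frac{\gamma_\beta}{2+\gamma_\beta}=\min\Big\{\frac\beta{1+\beta},\ \frac{1+2\beta}{5+6\beta}\Big\}.$$

**Corollary 2.** *Let $L=L_n\to\infty$ and $a>0$, and define $t_L$ by $2L\bar\Phi(t_L)=a$. Consider arrays satisfying (2) and Assumptions 1 and 2, with $K$ and $\beta$ independent of $n$.*

*(i) If $\log L=O(n^\kappa)$ for some $\kappa<\kappa_\beta$, then*
$$\limsup_{n\to\infty}\mathbf P\Big(\max_j|T_{jn}|>t_L\Big)\le a.$$
*If the coordinates are also independent, then $\mathbf P(\max_j|T_{jn}|\le t_L)\to e^{-a}$.*

*(ii) If $n^{-\kappa_\beta}\log L\to\infty$ and $\log L=o(n)$, there is such an array, with $q=1/2$ and independent coordinates, for which $\mathbf P(\max_j|T_{jn}|\le t_L)\to0$.*

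*Both statements hold, with $\kappa_1=3/11$, for the class of arrays with uniformly bounded $\sum_m\varphi_j(m)$.*

**Proof.** We have $t_L^2\sim2\log L$. In (i), choose $\gamma<\gamma_\beta$ with $\kappa<\gamma/(2+\gamma)$. Then (4) gives $\mathbf P(|T_{jn}|>t_L)=(a+o(1))/L$ uniformly in $j$, and both claims follow.

In (ii), take independent copies of the sequence of Theorem 2 with $t_n=t_L$. The right side of (7) tends to infinity, so $L\,\mathbf P(T_{1n}>t_L)\to\infty$, and the claim follows. For $\beta=1$ these sequences have $\sum_m\varphi_j(m)\le2$, which proves the last assertion. □

## 5. Discussion

The two terms in (3) have different origins. The term $2\beta$ comes from dependence between long blocks, which affects the tails even when the observations are pairwise independent. The term $(1+2\beta)/(2+2\beta)$ is specific to quantiles: the past can steer the few observations that fall near the quantile, and so change the variance as the threshold moves. This second effect is the dominant one for every $\beta>\beta_0$.

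We have not decided whether (4) holds at the endpoint $\gamma=\gamma_\beta$. Our examples depend on $n$, as coordinates may in a high-dimensional array, and for $\beta\le\beta_0$ they are not stationary. Finally, $T_{jn}$ involves the unknown quantities $f_j$ and $\sigma_{jn}$. The critical dimension for a studentized statistic remains to be determined.
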